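# Non-Asymptotic Bounds with a Sharp Worst-Case Gap and an Auxiliary-Free General Formula for Successive Refinement of Discrete Sources

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study successive refinement with $L$ stages for an arbitrary source, with finite or countable alphabets. We give an outer bound on the numbers of codewords and show that it is attained up to a factor that does not depend on the source. Under the joint excess-distortion criterion, a tolerance $\eta\le 1/2$ in the excess probability costs a factor $c_L\log(1/\eta)$, up to rounding, in the first number of codewords and nothing in the others. Here $c_L$ is explicit, $c_2=e/(e-1)$, and $(L+1)/2\le c_L\le L$. Under separate criteria the cost is at most $2L$ times larger, and it is asymptotically the same when the first codebook is large and $\eta$ is small. The constant $c_L$ cannot be lowered. For fixed $L$, no outer bound decidable in polynomial time admits a smaller constant unless $\mathrm P=\mathrm{NP}$. We also obtain a general formula for the rate-distortion region at arbitrary separate excess probabilities. It contains no auxiliary random variable, which answers a question of Matsuta and Uyematsu.

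## 1. Introduction

In successive refinement, a source is described by several messages, and the $k$-th decoder reconstructs it from the first $k$ of them. The problem goes back to Koshelev [2] and to Equitz and Cover [3]. Rimoldi [4] found the rate-distortion region of discrete memoryless sources. Second-order results are due to No et al. [5] for separate excess-distortion criteria, and to Zhou et al. [6] for the joint criterion.

For arbitrary discrete sources and two stages, Matsuta and Uyematsu [1] proved non-asymptotic inner and outer bounds, and derived from them a general formula for the rate-distortion region [1, Theorems 2–4]. Three points remain unresolved there.

- The gap between the bounds depends on the source and is unbounded. It also contains a term $\log(1/\delta)$, where $\delta$ is a smoothing parameter.
- The outer bound allows test channels with excess probabilities $\epsilon_1$ and $\epsilon_2$, whereas the inner bound requires the sum of these probabilities to be below $\min\{\epsilon_1,\epsilon_2\}$. The general formula covers only vanishing excess probabilities.
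- The bounds and the formula involve an auxiliary random variable. Whether it can be removed is asked in [1, Remark 10].

Other non-asymptotic converses were given by Kostina and Tuncel [7] and, through linear programming, by Jose and Kulkarni [8]. On the achievability side, the methods of [9]–[11] apply to many networks. In bounds of that type a margin of $\gamma$ nats leaves a residual error of order $e^{-\gamma}$, so a tolerance $\eta$ costs $\log(1/\eta)$ nats.

This paper resolves the three points for any number $L$ of stages. Our inner and outer bounds differ only in the first message, by $\log\log(1/\eta)+O(1+\log L)$ nats (Corollary 3). Under the joint criterion we determine the exact worst-case trade-off between the sizes and the success probability, in the limit of large codebooks. It is the survival probability of a Poisson branching process, and improving on it is NP-hard (Theorems 1 and 3). For example, with two stages and no enlargement, a code attains the fraction
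$$1-e^{-(1-1/e)}=0.4685\ldots$$
of the success probability allowed by the outer bound, and no larger constant is valid. A second form of the inner bound is a Kraft-type sum of maximal leakages. It is also sharp for large first codebooks (Theorem 4). The general formula follows from the inner bound (Theorem 5), and we evaluate it for finite mixtures of finite-alphabet memoryless sources (Theorem 6).

The case $L=1$ is known. Bounds by the mutual information of order infinity appear in [12], and [1, Remark 8] reports an earlier use of that quantity for two stages. Oufkir, Fawzi, and Berta [13], building on [14], obtained the ratio $1-1/e$ and the overhead $\log\log(1/\eta)$ for channel simulation. We extend their rejection sampling to trees, and we use their random-subset example as a building block. The idea of matching a linear-programming converse with a hardness result comes from Barman and Fawzi [15].

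A loss proportional to the depth of a tree is familiar from percolation [16] and from the group Steiner problem [17], [18]. The map $s\mapsto1-e^{-s}$, which we iterate, also governs greedy covering with an approximate oracle [19]. Our hardness proof starts from Feige's theorem [20] in the form given in [21].

Section 2 fixes the notation and Section 3 proves a covering lemma for trees. Section 4 contains the bounds and Section 5 their optimality. Section 6 treats the rate-distortion region, and Section 7 concludes.

## 2. Preliminaries

Logarithms are natural, and $[1:j]=\{1,\dots,j\}$. The alphabets $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_L$ are finite or countable. We write $y_{[k]}=(y_1,\dots,y_k)$ and $y=y_{[L]}$. For a positive vector $m$, put $\bar m_k=m_1\cdots m_k$ and $\bar m_0=1$.

A *problem* consists of a source $X\sim P_X$, distortion measures $d_k:\mathcal X\times\mathcal Y_k\to[0,\infty)$, and levels $D=(D_1,\dots,D_L)$. We call $d_k(x,y_k)\le D_k$ *constraint $k$*. A *code of size* $M\in\mathbb N^L$ consists of deterministic maps
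$$f_k:\mathcal X\to[1:M_k],\qquad \varphi_k:\prod_{j\le k}[1:M_j]\to\mathcal Y_k .$$
Its $k$-th reconstruction is $\varphi_k(f_1(X),\dots,f_k(X))$.

We view the decoders as a tree of depth $L$. A node at depth $k-1$ has $M_k$ children, which carry labels in $\mathcal Y_k$. The *path* of a node is the sequence of labels leading to it. The encoders select a leaf.

A *subchannel* is a function $W(y|x)\ge0$ with $W_0(x):=\sum_yW(y|x)\le1$. Its marginal on $y_{[k]}$ is denoted by $W_k$. The marginals $Q_k$ of a distribution $Q$ are defined likewise, with $Q_0=1$. Let
$$p_k(W)=\sum_{x,y}P_X(x)W(y|x)\mathbf 1\{d_k(x,y_k)\le D_k\},$$
and let $p(W)$ be the same sum with all $L$ constraints in the indicator. A code induces a deterministic channel, so $p_k$ and $p$ are defined for codes. Its separate excess probabilities are $1-p_k$, and its joint excess probability is $1-p$.

**Definition 1.** $\mathcal M(D,\epsilon|X)$ is the set of sizes of codes with $p_k\ge1-\epsilon_k$ for all $k$.

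**Definition 2.** For $m\in(0,\infty)^L$, a subchannel $W$ is *$m$-dominated* if some distribution $Q$ satisfies
$$W_k(y_{[k]}|x)\le\bar m_k\,Q_k(y_{[k]})\qquad\text{for all }k,x,y.$$

**Definition 3.** Let $\sigma$ equal $1$ on the empty list, and let
$$\sigma(\lambda_1,\dots,\lambda_j)=1-\exp\{-\lambda_1\sigma(\lambda_2,\dots,\lambda_j)\}.$$
Put $c_L=1/\sigma(1,\dots,1)$, with $L-1$ arguments.

Thus $\sigma$ is the probability that a branching process with Poisson offspring means $\lambda_1,\dots,\lambda_j$ reaches generation $j$. It increases in each argument. With $L$ arguments,
$$\sigma(t,1,\dots,1)=1-e^{-t/c_L}.\tag{1}$$
We have $c_1=1$ and $c_{L+1}=1/(1-e^{-1/c_L})$. Since $\frac1t+\frac12\le\frac1{1-e^{-t}}\le\frac1t+1$ for $t>0$, it follows that $(L+1)/2\le c_L\le L$.

**Definition 4.** Put $N_0(W)=0$ and $N_k(W)=\sum_{y_{[k]}}\sup_xW_k(y_{[k]}|x)$ for $k\ge1$. If $0<N_L(W)<\infty$, the *Kraft sum* is
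$$K(M,W)=\sum_{k=1}^L\frac{N_k(W)-N_{k-1}(W)}{M_1\cdots M_k}.$$

The numbers $N_k(W)$ are nondecreasing in $k$. For a channel and a source of full support, $\log N_k(W)$ is the mutual information of order infinity, or maximal leakage, from $X$ to $Y_{[k]}$ [22].

## 3. Covering Lemma

A *$Q$-tree of size $M$* is labelled at random from the root downward. The children of a node with path $y_{[k-1]}$ receive independent labels drawn from $Q(y_k|y_{[k-1]})$. A *rule* sees $x$ and the tree, may use private randomness, and either selects a leaf or aborts. We say that the $Q$-tree *samples* $\theta W$ if some rule satisfies
$$\Pr\{\text{on input }x\text{, a leaf with path }y\text{ is selected}\}=\theta W(y|x)$$
for all $x$ and $y$. The probability is over both the tree and the rule.

For $r\in\mathbb N$, let $h_r(t)=1-\max\{1-t,0\}^r$. We use the inequalities
$$h_r(t)\ge1-e^{-rt}\quad(t\ge0),\qquad 1-e^{-ua}\ge u(1-e^{-a})\quad(0\le u\le1,\ a\ge0),\tag{2}$$
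$$h_r(t)\ge\frac{rt}{1+(r-1)t}\quad(0\le t\le1).\tag{3}$$
The last one follows from $(1-t)^{r-1}(1+(r-1)t)\le(1-t^2)^{r-1}\le1$.

**Lemma 1.** Let $W(\cdot|x)$ vanish outside the support of $Q$ for each $x$, and put $\rho_k=W_k/Q_k$. Let $b_0\ge0$ be a constant, and for $k\ge1$ let $b_k\ge0$ be a function of $y_{[k-1]}$. Suppose that, for all $x$ and all $y$ in the support of $Q$,
$$b_L\rho_L\le1,\qquad b_k\rho_k\le h_{M_{k+1}}(b_{k+1}\rho_k)\quad(0\le k<L).\tag{4}$$
Then the $Q$-tree of size $M$ samples $b_0W$.

*Proof.* Fix $x$. By backward induction on $k$, we give each node at depth $k$ a rule that uses only its path, the labels below it, and fresh randomness. Conditionally on the path $y_{[k]}$, this rule will select a leaf below the node with path $y$ with probability
$$b_kW(y|x)/Q_k(y_{[k]})\tag{5}$$
for each extension $y$ of $y_{[k]}$. The case $k=0$ is the lemma.

A leaf selects itself with probability $b_L\rho_L$. This gives (5) for $k=L$.

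Let $k<L$, and run the rules of all $M_{k+1}$ children. Given $y_{[k]}$, the runs are independent and identically distributed. Each returns the path $y$ with probability
$$Q(y_{k+1}|y_{[k]})\frac{b_{k+1}W(y|x)}{Q_{k+1}(y_{[k+1]})}=\frac{b_{k+1}W(y|x)}{Q_k(y_{[k]})}.$$
Since $b_{k+1}$ depends only on $y_{[k]}$, each run succeeds with probability $t=b_{k+1}\rho_k$.

If $t=0$, then (4) shows that (5) is zero, and the node aborts. Otherwise, take the output of the first successful child, if there is one. Keep it with probability $b_k\rho_k/h_{M_{k+1}}(t)$, which is at most $1$ by (4). The path $y$ is then returned with probability
$$\frac{h_{M_{k+1}}(t)}{t}\cdot\frac{b_{k+1}W(y|x)}{Q_k(y_{[k]})}\cdot\frac{b_k\rho_k}{h_{M_{k+1}}(t)},$$
which equals (5). ∎

We apply the lemma with two choices of the functions $b_k$.

**Corollary 1.** If $W$ is $m$-dominated by $Q$, the $Q$-tree of size $M$ samples $\sigma(M_1/m_1,\dots,M_L/m_L)\,W$.

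*Proof.* Put $\lambda_k=M_k/m_k$, $s_k=\sigma(\lambda_{k+1},\dots,\lambda_L)$, and $b_k=s_k/\bar m_k$. We have $u_k:=\rho_k/\bar m_k\le1$ for $0\le k\le L$. Hence $b_L\rho_L=u_L\le1$, and (2) gives
$$h_{M_{k+1}}(b_{k+1}\rho_k)\ge1-e^{-u_k\lambda_{k+1}s_{k+1}}\ge u_ks_k=b_k\rho_k.\qquad∎$$

The second choice needs no dominating distribution as an input.

**Corollary 2.** If $0<N_L(W)<\infty$, there is a $Q$ such that the $Q$-tree of size $M$ samples $(1-e^{-1/K(M,W)})\,W$.

*Proof.* Write $K=K(M,W)$ and $\mu_k(y_{[k]})=\sup_xW_k(y_{[k]}|x)$. Let $w_k=1/\bar M_k-1/\bar M_{k+1}$ for $k<L$, and $w_L=1/\bar M_L$. Summation by parts gives $K=\sum_kw_kN_k(W)$. Define
$$V_L=0,\qquad V_{k-1}(y_{[k-1]})=\sum_{y_k}\bigl(w_k\mu_k(y_{[k]})+V_k(y_{[k]})\bigr).$$
Then $V_0=K$.

For $j>k$, the sum of $\mu_j$ over the extensions of $y_{[k]}$ is at least $\mu_k(y_{[k]})$. Therefore
$$V_k\ge\mu_k\sum_{j>k}w_j=\mu_k/\bar M_{k+1}\qquad(1\le k<L).\tag{6}$$
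Also $V_k=0$ wherever $\mu_k=0$. It follows that
$$Q(y_k|y_{[k-1]})=\frac{w_k\mu_k+V_k}{V_{k-1}}$$
defines a distribution with support $\{\mu_L>0\}$.

Take $b_0=1-e^{-1/K}$ and $b_k=Q_{k-1}/(\bar M_kV_{k-1})$ for $k\ge1$. Then
$$b_k\rho_k=\frac{W_k}{\bar M_k(w_k\mu_k+V_k)}\qquad(k\ge1).$$
In particular, $b_L\rho_L=W_L/\mu_L\le1$.

For $1\le k<L$, the number $t=b_{k+1}\rho_k=W_k/(\bar M_{k+1}V_k)$ is at most $1$ by (6). Since $w_k=(M_{k+1}-1)/\bar M_{k+1}$, inequality (3) gives
$$h_{M_{k+1}}(t)\ge\frac{W_k}{\bar M_k(w_kW_k+V_k)}\ge b_k\rho_k.$$
Finally $b_1=1/(M_1K)$, so (2) gives $h_{M_1}(b_1\rho_0)\ge1-e^{-\rho_0/K}\ge b_0\rho_0$. Thus (4) holds. ∎

## 4. Inner and Outer Bounds on the Numbers of Codewords

Under separate criteria, one deterministic code has to satisfy $L$ inequalities at once. We first remove the randomness of the rule by a standard extreme-point argument.

**Lemma 2.** Fix a labelled tree of size $M$. Suppose that a rule applied to $X$ selects a leaf meeting constraint $k$ with probability at least $v_k$, for each $k$. Then some code of size $(M_1+L,M_2,\dots,M_L)$ has $p_k\ge v_k$ for all $k$.

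*Proof.* Replace aborting by an arbitrary leaf, so that a rule assigns to each $x$ a distribution on the leaves. The $L$ success probabilities are continuous affine functions on a countable product of simplices. The rules satisfying the $L$ inequalities therefore form a nonempty compact convex set, which has an extreme point.

At an extreme point, at most $L$ symbols $x$ are randomized. Indeed, suppose that $L+1$ are. For each of them, choose a direction that moves mass between two leaves of positive probability. Some nonzero combination of these directions preserves all $L$ success probabilities. A small multiple of it can be added with either sign, which contradicts extremality.

Give each randomized symbol $x$ a new node at depth one. Through that node, place a path meeting every constraint that can be met for $x$. This is possible because constraint $k$ involves only $y_k$. Encoding $x$ to this path decreases no success probability. ∎

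**Theorem 1 (Inner bound).** Let $W$ be a subchannel and $M\in\mathbb N^L$. Let $\theta$ be either

- $\sigma(M_1/m_1,\dots,M_L/m_L)$, provided that $W$ is $m$-dominated, or
- $1-e^{-1/K(M,W)}$, provided that $0<N_L(W)<\infty$.

Then the following codes exist.

(a) A code of size $M$ with $p\ge\theta p(W)$.

(b) A code of size $(L(M_1+1),M_2,\dots,M_L)$ with $p_k\ge\theta p_k(W)$ for all $k$.

(c) For each integer $q\ge2$, a code of size $(M_1',M_2,\dots,M_L)$ with $p_k\ge\theta p_k(W)-2/q$ for all $k$, where
$$M_1'\le M_1+L+L\sqrt{\tfrac12(L+1)M_1\log q}.$$

*Proof.* Take the random tree $\mathcal T$ and the rule from Corollary 1 or 2.

(a) The rule selects a leaf meeting all constraints with probability $\theta p(W)$. Fix a tree that is at least as good as the average, and encode $x$ to such a leaf whenever one exists.

(b) Let $v_k(\mathcal T)$ be the conditional probability, given the tree, that the rule selects a leaf meeting constraint $k$. Then $\mathrm E[v_k(\mathcal T)]=\theta p_k(W)$.

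We use the following fact. For a bounded discrete random vector in $\mathbb R^L$, some convex combination of at most $L$ of its values dominates its mean coordinatewise. To see this, note that by Carathéodory's theorem the mean lies in a simplex spanned by at most $L+1$ affinely independent values. If there are $L+1$ of them, move from the mean in the direction $(1,\dots,1)$ until a facet is reached.

Apply this fact to $v(\mathcal T)$, and identify the roots of the resulting $L$ trees. A rule that chooses among them with the convex weights has success probabilities at least $\theta p_k(W)$. Lemma 2 gives the code.

(c) Partition $[0,1]^L$ into $q^L$ cubes of side $1/q$. Call a cube *heavy* if it contains $v(\mathcal T)$ with probability at least $q^{-L-1}$. The event $G$ that $v(\mathcal T)$ lies in a heavy cube has probability at least $1-1/q$. If $\underline v$ is the lower corner of the cube containing $v(\mathcal T)$, then
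$$\mathrm E[\underline v_k\mid G]\ge\mathrm E[\underline v_k\mathbf 1_G]\ge\theta p_k(W)-2/q.$$
By the fact above, there are heavy cubes $C_1,\dots,C_L$, possibly repeated, whose lower corners have a convex combination satisfying the same $L$ inequalities.

The tree consists of $M_1$ independent branches, one for each node at depth one. Let $\Delta_i(\mathcal T)$ be the least number of branches that must be replaced to obtain a tree with $v\in C_i$. Changing one branch changes $\Delta_i$ by at most $1$. The bounded differences inequality [23] therefore gives
$$q^{-L-1}\le\Pr\{\Delta_i=0\}\le\exp\{-2(\mathrm E\Delta_i)^2/M_1\}.$$
Hence some tree has $\sum_i\Delta_i\le L\sqrt{(L+1)M_1(\log q)/2}$.

Attach all the replacement branches to this tree. The enlarged tree contains, for each $i$, a tree with $v\in C_i$. Choose among these with the convex weights, and apply Lemma 2. ∎

Let $\mathcal M_{\rm O}(D,\epsilon|X)$ be the set of $m\in\mathbb N^L$ for which some $m$-dominated subchannel has $p_k(W)\ge1-\epsilon_k$ for all $k$. For finite alphabets, membership is a linear feasibility problem in $(W,Q)$. Its size is polynomial in the alphabet sizes when $L$ is fixed.

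**Theorem 2 (Outer bound).** The channel $W$ induced by a code of size $M$ is $M$-dominated, and $N_k(W)\le\bar M_k$ for all $k$. In particular, $\mathcal M(D,\epsilon|X)\subseteq\mathcal M_{\rm O}(D,\epsilon|X)$.

*Proof.* Let $Q$ be the law of the path of a uniformly chosen leaf. If $W_k(y_{[k]}|x)>0$, some node at depth $k$ has path $y_{[k]}$. Then $\bar M_kQ_k(y_{[k]})\ge1\ge W_k(y_{[k]}|x)$. Taking the supremum over $x$ and summing over $y_{[k]}$ bounds $N_k(W)$. ∎

The two theorems differ by an amount that does not depend on the problem.

**Corollary 3.** Let $m\in\mathbb N^L$, $0<\eta\le1/2$, and
$$M_1=\lceil c_L\,m_1\log(1/\eta)\rceil.$$

(a) If $W$ is $m$-dominated, some code of size $(M_1,m_2,\dots,m_L)$ has $p\ge(1-\eta)p(W)$.

(b) If $m\in\mathcal M_{\rm O}(D,\epsilon|X)$, then $(L(M_1+1),m_2,\dots,m_L)\in\mathcal M(D,\epsilon+\eta|X)$.

(c) If $m\in\mathcal M_{\rm O}(D,\epsilon|X)$, then $(M_1',m_2,\dots,m_L)\in\mathcal M(D,\epsilon+3\eta|X)$ for some
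$$M_1'\le\bigl(1+O(m_1^{-1/2})\bigr)\,c_L\,m_1\log(1/\eta).$$

Scalars are added to $\epsilon$ coordinatewise, and the implied constant depends only on $L$.

*Proof.* Apply Theorem 1 with $M=(M_1,m_2,\dots,m_L)$. By (1), $\theta\ge1-\eta$, which gives (a) and (b). For (c), take $q=\lceil1/\eta\rceil$. Then $\log q\le2\log(1/\eta)\le2M_1/m_1$, so
$$M_1'\le M_1\Bigl(1+L\sqrt{(L+1)/m_1}\Bigr)+L.$$
The rounding and the term $L$ are absorbed because $c_Lm_1\log(1/\eta)\ge m_1\log2$. ∎

**Remark 1.** The Kraft form gives bounds that involve the test channel alone. For a code of size $M$ with joint excess probability at most $\epsilon$, it is necessary that some channel with $p(W)\ge1-\epsilon$ satisfy $\max_kN_k(W)/\bar M_k\le1$. For joint excess probability at most $\epsilon+\eta$, it is sufficient that such a channel satisfy
$$\sum_{k=1}^L\frac{N_k(W)-N_{k-1}(W)}{M_1\cdots M_k}\le\frac1{\log(1/\eta)}.$$

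**Remark 2.** Theorem 1(a) implies the inner bound [1, Theorem 2]. In the notation of [1], let $a=I_\infty^{\delta_1}(X;U,Y)$ and $b=I_\infty^{\delta_2}(X;Z|U,Y)$, with optimal smoothing functions $\psi_1$ and $\psi_2$. The subchannel $W=\sum_u\psi_1\psi_2P_{UYZ|X}$ is $(e^a,e^b)$-dominated by $P_{YZ}$, and $p(W)\ge1-\delta_1-\delta_2-\gamma_1-\gamma_2$. With $\lambda_1=M_1e^{-a}$ and $\lambda_2=M_2e^{-b}$, our remaining error term is
$$\exp\{-\lambda_1(1-e^{-\lambda_2})\}\le e^{-\lambda_1}+e^{-\lambda_2},$$
where the inequality follows from convexity. The corresponding term in [1] is $e^{-\lambda_1}+e^{a}e^{-\lambda_2}$.

## 5. Optimality of the Bounds

Let $\mathcal A$ be a family of subsets of a finite set $\Omega$. In its *product problem*, $X=(X_1,\dots,X_L)$ is uniform on $\Omega^L$, every $\mathcal Y_k$ equals $\mathcal A$, and constraint $k$ is $X_k\in y_k$. Formally, $d_k(x,y_k)=\mathbf 1\{x_k\notin y_k\}$ and $D_k=0$.

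**Lemma 3.** Let $\lambda\in(0,\infty)^L$, $\Lambda=1+\max_k\lambda_k$, and $\delta>0$. There is $\delta'\in(0,1/e)$, depending only on $\lambda$ and $\delta$, with the following property. Suppose that
$$\text{any }t\le\Lambda m\text{ members of }\mathcal A\text{ cover at most a fraction }1-e^{-t/m}+\delta'\text{ of }\Omega.\tag{7}$$
Then every code for the product problem with $M_k\le\lambda_km$ for all $k$ has $p\le\sigma(\lambda)+\delta$.

*Proof.* For a node $\nu$ at depth $k$, let $G_\nu$ be the event that some leaf below $\nu$ meets constraints $k+1,\dots,L$. This event depends only on $X_{k+1},\dots,X_L$. Put
$$u_L=1,\qquad u_{k-1}=1-e^{-\lambda_ku_k}+\delta'.$$
We show by backward induction that $\Pr(G_\nu)\le u_k$ at depth $k$. This is trivial at depth $L$.

Let $\nu$ have depth $k-1$, and let $\tau$ count its children $\nu'$ for which $G_{\nu'}$ occurs. Then $\tau\le\Lambda m$ and $\mathrm E\tau\le\lambda_kmu_k$. Given $X_{k+1},\dots,X_L$, the event $G_\nu$ says that $X_k$ lies in the union of the labels of those $\tau$ children. By independence, (7), and Jensen's inequality,
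$$\Pr(G_\nu)\le\mathrm E[1-e^{-\tau/m}]+\delta'\le u_{k-1}.$$
Thus $p\le u_0$, and $u_0\to\sigma(\lambda)$ as $\delta'\to0$. ∎

**Theorem 3.** Fix $L$, $\lambda\in(0,\infty)^L$, and $0<\delta<1-\sigma(\lambda)$. For a finite problem and an integer $m$, consider the property
$$\text{every code with }M_k\le\lambda_km\text{ for all }k\text{ has }p\le\sigma(\lambda)+\delta.\tag{8}$$

(a) For every sufficiently large $m$, some finite problem satisfies (8) and has an $(m,\dots,m)$-dominated channel with $p(W)=1$.

(b) Given $m$ and the tables of a finite problem, it is NP-hard to distinguish (8) from the existence of a code of size $(m,\dots,m)$ with $p=1$.

*Proof.* Take $\Lambda$ and $\delta'$ from Lemma 3.

(a) Let $B$ be a multiple of $m$, and let $\Omega$ consist of the subsets $\omega\subseteq[1:B]$ with $B/m$ elements. Identify $a\in[1:B]$ with the member $\{\omega:a\in\omega\}$ of $\mathcal A$.

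As $B\to\infty$, the probability that $\omega$ avoids $t$ given elements tends to $(1-1/m)^t$. For large $m$, this is within $\delta'/2$ of $e^{-t/m}$ for all $t\le\Lambda m$. So (7) holds for large $B$, and the product problem satisfies (8).

Let $W$ choose each $y_k$ independently and uniformly from the set $x_k\subseteq[1:B]$. Then $p(W)=1$. For uniform $Q$ we have $W_k\le(m/B)^k=m^kQ_k$.

(b) We use the following result [21, Proposition 3.2]. For fixed $\Lambda>1$ and $0<\delta'<1/e$, it is NP-hard, given $(\Omega,\mathcal A,m)$, to distinguish (7) from the existence of $m$ members that cover $\Omega$.

For fixed $L$, the product problem can be written down in polynomial time. If (7) holds, Lemma 3 gives (8). If $m$ members cover $\Omega$, encoder $k$ names one that contains $X_k$, and this code has $p=1$. ∎

Hence the function $\sigma$ in Theorem 1(a) cannot be replaced by a larger continuous function. The constant in Corollary 3 is also optimal.

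**Corollary 4.** Fix $L$, $0<c<c_L$, and $0<\eta\le1/2$. There are finite problems and vectors $m\in\mathcal M_{\rm O}(D,0|X)$, with $m_1$ arbitrarily large, for which every code with
$$M_1\le c\,m_1\log(1/\eta),\qquad M_k\le m_k\quad(k\ge2)$$
has joint excess probability above $\eta$. If $\eta$ is small enough in terms of $c$ and $L$, the problems can be chosen so that every such code has some separate excess probability above $3\eta$.

Unless $\mathrm P=\mathrm{NP}$, both statements remain true when $\mathcal M_{\rm O}(D,0|X)$ is replaced by any outer bound on $\mathcal M(D,0|X)$ whose membership is decidable in polynomial time.

*Proof.* Take $\lambda=(c\log(1/\eta),1,\dots,1)$. By (1), $1-\sigma(\lambda)=\eta^{c/c_L}$. This exceeds $\eta$, and it exceeds $3L\eta$ when $\eta$ is small. Choose $\delta$ smaller than the relevant difference. The first two statements follow from Theorem 3(a) and the union bound.

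Any outer bound accepts $(m,\dots,m)$ when a code of that size has $p=1$. If it rejected all instances satisfying (8) with $m$ above some constant, it would decide the covering problem in the proof of Theorem 3(b) for those $m$. Bounded $m$ can be handled by exhaustive search. Polynomial-time membership would then imply $\mathrm P=\mathrm{NP}$. ∎

**Remark 3.** Spreading the enlargement over several stages gives no better guarantee. If $\bar\lambda_k\le t$ for all $k\ge1$, then $\sigma(\lambda)\le\sigma(t,1,\dots,1)$. Indeed, $\sigma(\lambda)=1-e^{-\kappa_1}$, where $\kappa_L=\bar\lambda_L$ and $\kappa_k=\bar\lambda_k(1-e^{-\kappa_{k+1}/\bar\lambda_k})$. The function $a(1-e^{-\kappa/a})$ increases in both $a$ and $\kappa$.

The Kraft form of Theorem 1(a) is exact in the worst case, up to a change of $L/M_1$ in the Kraft sum.

**Theorem 4.** Let $M\in\mathbb N^L$, let $L<N_1<\dots<N_L$ be integers, and let $\delta>0$. There are a finite problem and a channel $W$, with $p(W)=1$ and $N_k(W)=N_k$ for all $k$, such that every code of size $M$ has
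$$p\le1-\exp\Bigl\{-\frac1{K(M,W)-L/M_1}\Bigr\}+\delta.$$

*Proof.* Put $n_1=N_1-L+1$ and $n_j=N_j-N_{j-1}+1$ for $j\ge2$. All of these are at least $2$. Let
$$K'=\sum_{j=1}^L\frac{n_j-1}{\bar M_j},\qquad\pi_j=\frac{n_j-1}{\bar M_jK'}.$$
Let $B$ be a common multiple of the $n_j$. The source is $X=(J,\omega)$, where $J\sim\pi$ and, given $J$, the set $\omega$ is a uniform subset of $[1:B]$ with $B/n_J$ elements.

The reconstructions are $y_1=(j,a_1)\in[1:L]\times[1:B]$ and $y_k=a_k\in[1:B]$ for $k\ge2$. Constraint $k$ requires $a_k\in\omega$ when $J=k$. Constraint $1$ requires in addition that $j=J$.

The channel $W$ outputs $j=J$, draws $a_J$ uniformly from $\omega$, and sets the other $a_k$ to $1$. Then $p(W)=1$ and
$$N_k(W)=\sum_{j\le k}n_j+L-k=N_k.$$
Consequently $K'=K(M,W)-L/M_1$.

For a code of size $M$, let $r_j$ be the fraction of nodes at depth one whose label begins with $j$. Given $J=j$, success requires $\omega$ to contain the symbol $a_j$ of one of the $r_j\bar M_j$ nodes at depth $j$ in those branches. Up to a term that vanishes as $B\to\infty$, uniformly over codes, the conditional failure probability is at least
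$$(1-1/n_j)^{r_j\bar M_j}\ge\exp\Bigl\{-\frac{r_j\bar M_j}{n_j-1}\Bigr\}=\exp\Bigl\{-\frac{r_j}{\pi_jK'}\Bigr\}.$$
Since $\sum_jr_j=1$, Jensen's inequality shows that the average of these bounds under $\pi$ is at least $e^{-1/K'}$. It remains to take $B$ large. ∎

## 6. General Formula for the Rate-Distortion Region

Let $\mathbf X=\{X^n\}$ be a general source on the alphabets $\mathcal X^n$, with arbitrary distortion measures $d_k^{(n)}$ on $\mathcal X^n\times\mathcal Y_k^n$. Fix $\epsilon\in[0,1)^L$. Let $\mathcal P(D,\epsilon|\mathbf X)$ be the set of sequences of channels from $X^n$ to $Y^n_{[L]}=(Y_1^n,\dots,Y_L^n)$ such that
$$\limsup_{n\to\infty}\Pr\{d_k^{(n)}(X^n,Y_k^n)>D_k+\gamma\}\le\epsilon_k\qquad\text{for all }k\text{ and all }\gamma>0.\tag{9}$$

**Definition 5.** $\mathcal R(D,\epsilon|\mathbf X)$ is the set of $R\in\mathbb R_{\ge0}^L$ for which some sequence of codes satisfies (9) and $\limsup_n\frac1n\log M_k^{(n)}\le R_k$ for all $k$.

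For $L=2$ and $\epsilon=0$, this is the region studied in [1]. Following [24], put
$$\imath_k^{(n)}=\log\frac{P_{Y^n_{[k]}|X^n}(Y^n_{[k]}|X^n)}{P_{Y^n_{[k]}}(Y^n_{[k]})},\qquad
\overline I(\mathbf X;\mathbf Y_{[k]})=\inf\Bigl\{a:\Pr\{\imath_k^{(n)}>na\}\to0\Bigr\}.$$

**Theorem 5.** For every general source on countable alphabets, every $L$ and $D$, and every $\epsilon\in[0,1)^L$,
$$\mathcal R(D,\epsilon|\mathbf X)=\bigcup_{\mathcal P(D,\epsilon|\mathbf X)}\Bigl\{R\in\mathbb R_{\ge0}^L:\ R_1+\dots+R_k\ge\overline I(\mathbf X;\mathbf Y_{[k]})\text{ for all }k\Bigr\}.$$

**Remark 4.** In the setting of [1, Theorem 4], the conditions read $R_1\ge\overline I(\mathbf X;\mathbf Y)$ and $R_1+R_2\ge\overline I(\mathbf X;\mathbf Y,\mathbf Z)$. Rimoldi's form of the region therefore holds for general sources, and the auxiliary sequence $\mathbf U$ is unnecessary. Cumulative rate conditions are standard in superposition coding, and this first-order statement does not need the sharp constants of Section 4.

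### 6.1 Direct Part

Take a sequence of channels in $\mathcal P(D,\epsilon|\mathbf X)$ and a vector $R$ satisfying the $L$ inequalities. By a diagonal argument, there are positive numbers $\gamma_n\to0$ such that, for every $k$,
$$\Pr\{\imath_k^{(n)}>n(R_1+\dots+R_k+\gamma_n)\}\to0,\tag{10}$$
$$\limsup_n\Pr\{d_k^{(n)}(X^n,Y_k^n)>D_k+\gamma_n\}\le\epsilon_k.\tag{11}$$

Put $m_1=e^{n(R_1+\gamma_n)}$ and $m_k=e^{nR_k}$ for $k\ge2$. Let $W$ be the $n$-th channel restricted to the pairs $(x,y)$ with
$$P_{Y^n_{[k]}|X^n}(y_{[k]}|x)\le\bar m_kP_{Y^n_{[k]}}(y_{[k]})\qquad\text{for all }k.$$
This subchannel is $m$-dominated by $P_{Y^n_{[L]}}$. At the distortion levels $D_k+\gamma_n$, (10) and (11) give $\liminf_np_k(W)\ge1-\epsilon_k$.

Apply Theorem 1(b) with $M_1=\lceil nm_1\rceil$ and $M_k=\lceil m_k\rceil$ for $k\ge2$. By (1), $\theta\ge1-e^{-n/c_L}\to1$. The resulting codes satisfy (9), and their rates tend to $R$. ∎

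### 6.2 Converse Part

Take a sequence of codes achieving $R$. The channels they induce belong to $\mathcal P(D,\epsilon|\mathbf X)$. The variable $Y^n_{[k]}$ takes at most $\bar M_k^{(n)}$ values, so for each $\gamma>0$,
$$\Pr\{\imath_k^{(n)}>\log\bar M_k^{(n)}+n\gamma\}\le\Pr\Bigl\{P_{Y^n_{[k]}}(Y^n_{[k]})<e^{-n\gamma}/\bar M_k^{(n)}\Bigr\}\le e^{-n\gamma}.$$
Hence $\overline I(\mathbf X;\mathbf Y_{[k]})\le\limsup_n\frac1n\log\bar M_k^{(n)}\le R_1+\dots+R_k$. ∎

### 6.3 Memoryless and Mixed Sources

Let all alphabets be finite, and let $d_k^{(n)}$ be the per-letter average of $d_k$. For a distribution $P$ on $\mathcal X$ and a set $S\subseteq[1:L]$, let $\mathcal R_S(P)$ consist of those $R\in\mathbb R_{\ge0}^L$ for which some channel with input $X\sim P$ satisfies
$$I(X;Y_{[k]})\le R_1+\dots+R_k\quad(k\in[1:L]),\qquad \mathrm E[d_k(X,Y_k)]\le D_k\quad(k\in S).$$

**Theorem 6.** Let $P_{X^n}=\sum_i\alpha_iP_i^n$ be a finite mixture of memoryless sources with weights $\alpha_i>0$. Then $R\in\mathcal R(D,\epsilon|\mathbf X)$ if and only if there are distributions $\pi_i$ on the subsets of $[1:L]$ such that

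1. $R\in\mathcal R_S(P_i)$ whenever $\pi_i(S)>0$, and
2. $\sum_i\alpha_i\,\pi_i\{S:k\notin S\}\le\epsilon_k$ for all $k$.

*Proof.* Suppose that such distributions exist. For each pair $(i,S)$ with $\pi_i(S)>0$, take a joint distribution witnessing condition 1. Mix the $n$-fold products of these distributions with weights $\alpha_i\pi_i(S)$. The source marginal is $P_{X^n}$, and the law of large numbers and condition 2 give (9).

The quantity $\overline I$ of a finite mixture with positive weights is the maximum over its components ([1, Lemma 6], applied repeatedly). For a memoryless component it equals the mutual information. Theorem 5 now shows that $R$ is achievable.

For the converse we use a change of measure, as in [25]. Take codes achieving $R$, and choose $\gamma_n\to0$ satisfying (11). Let $S_n(x^n)$ be the set of stages $k$ at which the distortion is at most $D_k+\gamma_n$. Pass to a subsequence along which the law of $S_n$ under each $P_i^n$ converges to some $\pi_i$. Condition 2 follows from (11).

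Fix $(i,S)$ with $\pi_i(S)>0$. Let $\tilde X^n$ have the law $P_i^n$ conditioned on $S_n=S$, and let $\tilde Y^n_{[L]}$ be its reconstructions. Let $(\tilde X,\tilde Y_{[L]})$ be their letters at an independent, uniformly chosen position. Then
$$\bigl[nH(\tilde X)-H(\tilde X^n)\bigr]+nD(P_{\tilde X}\|P_i)=D(P_{\tilde X^n}\|P_i^n)=-\log P_i^n\{S_n=S\}=O(1).$$
Both terms on the left are nonnegative. Therefore $P_{\tilde X}\to P_i$ and $H(\tilde X^n)\ge nH(\tilde X)-O(1)$. Since $H(\tilde X^n|\tilde Y^n_{[k]})\le nH(\tilde X|\tilde Y_{[k]})$, we obtain
$$\log\bar M_k^{(n)}\ge I(\tilde X^n;\tilde Y^n_{[k]})\ge nI(\tilde X;\tilde Y_{[k]})-O(1).$$
Moreover, $\mathrm E[d_k(\tilde X,\tilde Y_k)]\le D_k+\gamma_n$ for $k\in S$. Any limit point of the laws of $(\tilde X,\tilde Y_{[L]})$ thus witnesses $R\in\mathcal R_S(P_i)$. ∎

**Remark 5.** Consider one memoryless source and two stages. If $\epsilon_1+\epsilon_2<1$, condition 2 forces $\pi(\{1,2\})>0$, and the region is Rimoldi's. If $\epsilon_1+\epsilon_2\ge1$, the region is
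$$\{R\in\mathbb R_{\ge0}^2:\ R_1\ge\mathsf R_1(D_1),\ R_1+R_2\ge\mathsf R_2(D_2)\},$$
where $\mathsf R_k$ is the ordinary rate-distortion function for $d_k$. These inequalities are necessary because each $\epsilon_k<1$. They are sufficient by the choice $\pi(\{1\})=1-\epsilon_1$ and $\pi(\{2\})=\epsilon_1$. For a source that is not successively refinable, replacing the separate criteria by a joint one can therefore lose a positive rate.

## 7. Conclusion

For discrete sources, a linear outer bound describes the numbers of codewords in successive refinement up to a source-independent factor in the first stage. Under the joint criterion the optimal factor is $c_L\log(1/\eta)$, up to rounding. Under separate criteria the same is true asymptotically, for large first codebooks and small $\eta$. We have not determined whether the extra factor $L$ in Theorem 1(b) can be avoided for small codebooks. The bounds give the rate-distortion region of a general source at arbitrary separate excess probabilities, without an auxiliary random variable.
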